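# How to remove the deviating argument from the deterministic first-in-first-out tax problem with lock-in?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the investment problem of Jouini, Koehl and Touzi,
$$\sup_{x,z\ge0}\int_0^1U\big(t,\omega(t)-x(t)+\varphi(\theta(t),t)z(t)\big)\,dt,\qquad \int_0^{\theta(t)}x=\int_0^tz,\quad \theta(t)\le t .$$
The income $\omega$ is continuous and positive, marginal utility decreases strictly to zero, and the return satisfies the lock-in condition $\partial_s\partial_t\log\varphi<0$. We prove that this nonconcave problem is equivalent to a longest path problem in the plane, with no deviating argument. This gives necessary and sufficient optimality conditions through a Hamilton–Jacobi equation in two variables, without any regularity assumption on the solution. For analytic data with $U_{cc}<0$ and infinite marginal utility at zero, every solution has finitely many trading phases. Examples show that the optimal delay can be unavoidably discontinuous and that optimal consumption need not be unique.

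**Mathematics Subject Classification.** 49K21, 49L20, 49N60, 34K35, 91G10.

**Keywords and phrases.** Deviating arguments, endogenous delay, first-in-first-out rule, capital gains taxes, Hamilton–Jacobi equation.

## 1. Introduction

When a stock is used up in its order of arrival, the age of the outgoing item depends on all earlier decisions. This leads to control problems whose deviating argument is itself unknown. A basic example is the model of Jouini, Koehl and Touzi [7, 8]. An agent with income $\omega$ invests money at the rate $x(t)$ in a riskless asset. He sells holdings at the rate $z(t)$, counted at their purchase value, and must sell the oldest first. One unit invested at time $s$ and sold at time $t$ returns $\varphi(s,t)$ after tax.

A *strategy* is a pair of nonnegative functions $x,z\in L^1(0,1)$ whose primitives $X(t)=\int_0^tx$ and $Z(t)=\int_0^tz$ satisfy $Z\le X$. Its delay function is
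$$\theta(t)=\max\{s\in[0,t]:X(s)\le Z(t)\}.\tag{1}$$
The proceeds of sales and the consumption are
$$y(t)=\varphi(\theta(t),t)z(t),\qquad c=\omega-x+y.\tag{2}$$
We call $(x,y)$ the *cash flow* of the strategy. The problem is
$$\sup\Big\{J=\int_0^1\big[U(t,c(t))-U(t,\omega(t))\big]dt\ :\ (x,z)\text{ a strategy with }c\ge0\Big\}.\tag{3}$$

Existence is proved in [8], and first-order conditions for regular solutions in [7]. Samassi and Tahraoui [12, Section 6] take $\theta'$ as a control, so that $z=(x\circ\theta)\theta'$. They obtain two nonlocal inequalities, one of which has Dirac masses at the plateau values of $\theta$. They assume that the optimal $x$ is piecewise $C^1$ and that the optimal $\theta$ is absolutely continuous, with further conditions on $\theta'$. This leaves three questions. Which conditions does an arbitrary solution satisfy? Does the assumed regularity hold? How can a global maximum be recognized?

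To our knowledge, later work does not answer them. The tax literature has mainly treated an average purchase price [1] or a free choice of the holdings sold [9]; see [4] for a recent account. For state-dependent delays, a maximum principle and a Hamilton–Jacobi equation on a space of histories are given in [5]. There the delay is a $C^1$ function of time and state, and $\theta'$ is bounded away from zero. In (1), by contrast, $\theta$ has both plateaus and jumps.

Let $\Delta=\{(s,t):0\le s\le t\le1\}$. We assume throughout:

**(H1)** $\varphi=e^k$, where $k\in C^2(\Delta)$, $k(t,t)=0$ and $k_{st}<0$.

**(H2)** $\omega$ is continuous and positive. The functions $U$ and $U_c$ are continuous on $[0,1]\times(0,\infty)$, and $U_c(t,\cdot)$ decreases strictly to $0$. We set $U(t,0)=U(t,0+)\ge-\infty$.

Condition (H1) expresses lock-in: older holdings earn a higher after-tax rate. It holds for a proportional tax $0<\tau<1$ on the gains of an asset with a positive $C^2$ price $S$ such that $S'>0$, since then $\varphi=(1-\tau)S(t)/S(s)+\tau$.

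Set $m(t)=\log U_c(t,\omega(t))$ and $D(s,t)=k(s,t)+m(t)-m(s)$. Define the surpluses of a buyer and of a seller by
$$\begin{aligned}G(t,a)&=\max_{0\le x\le\omega(t)}\big[U(t,\omega-x)-U(t,\omega)+e^{m(t)+a}x\big],\\ H(t,b)&=\max_{y\ge0}\big[U(t,\omega+y)-U(t,\omega)-e^{m(t)-b}y\big].\end{aligned}\tag{4}$$
Our main result, Theorem 4.1, is the formula
$$\max J=\max_\gamma\int_\gamma\ \min_{a+b=D(s,t)}\big[G(s,a)\,ds+H(t,b)\,dt\big],\tag{5}$$
where $\gamma$ runs over the nondecreasing curves in $\Delta$ from $(0,0)$ to $(1,1)$. All optimal strategies are obtained explicitly from the maximizing curves.

The natural state of (3) is the whole age distribution of the portfolio, while the state of (5) is a point of the plane. An equivalent problem without deviations is also constructed in [12, Section 4], for prescribed deviations, but its integrand contains the unknown solution. The integrand of (5) contains only the data.

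Section 2 shows that the attainable cash flows form a union of budget sets of ordinary markets with a bid-ask spread. Section 3 deduces necessary conditions for every solution, without differentiating (1). Section 4 proves (5) and the necessary and sufficient conditions. For Lipschitz data, it also gives a convergent recursion for the global value.

Section 5 proves the regularity of $x$ assumed in [12], for analytic data with $U_{cc}<0$ and $U_c(t,0+)=\infty$. Section 6 shows that the regularity assumed for $\theta$ can fail for such data, and so can uniqueness. Unlike the conditional result of [12], our arguments use (H1) and the concavity of $U$.

The letter $C$ denotes a constant that may change from line to line.

## 2. The first-in-first-out rule and bid-ask prices

For any strategy, $\theta$ is nondecreasing and right-continuous, and $X\circ\theta=Z$. Let $Q$ be the countable set of values that $X$ takes on a nontrivial interval. Then $x=0$ a.e. on $X^{-1}(Q)$ and $z=0$ a.e. on $Z^{-1}(Q)$. Hence, for every continuous $f$,
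$$\int_0^tf(\theta(u))z(u)\,du=\int_0^{Z(t)}f(X^{-1}(q))\,dq=\int_0^{\theta(t)}f(s)x(s)\,ds.\tag{6}$$

The portfolio is empty on the closed set $E=\{X=Z\}=\{t:\theta(t)=t\}$. We call the components of its complement *holding periods*. On $E$ we have $x=z=y$ a.e. Deleting these instantaneous round trips changes neither $\theta$ nor $c$, so **optimal strategies are always taken with $x=z=0$ a.e. on $E$.**

A *path* is a map $\gamma=(s,t):[0,2]\to\Delta$ with nondecreasing components and $s(r)+t(r)=r$. A dot denotes $d/dr$. The completed graph
$$\{(s,t):\theta(t-)\le s\le\theta(t+)\},\qquad\theta(0-)=0,\quad\theta(1+)=1,$$
is a path, which we denote by $\gamma_\theta$. Choose $\sigma(s)$ with $(s,\sigma(s))\in\gamma_\theta$, and set
$$A(s)=\int_0^sk_s(u,\sigma(u))\,du,\qquad B(t)=-\int_0^tk_t(\theta(u),u)\,du.\tag{7}$$
This is the usual construction of Kantorovich potentials for a monotone transport on the line [13].

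**Proposition 2.1.** *The function $\Psi(s,t)=B(t)+k(s,t)-A(s)$ vanishes on $\gamma_\theta$ and is positive on the rest of $\Delta$.*

*Proof.* Along $\gamma_\theta$ we have $dA=k_s\,ds$ and $dB=-k_t\,dt$, so $\Psi=0$ there. Let $(s,t)\notin\gamma_\theta$, and let $(s_0,t)$ be the nearest point of $\gamma_\theta$ at height $t$. Then
$$\Psi(s,t)=\int_{s_0}^s\big[k_s(u,t)-k_s(u,\sigma(u))\big]du.$$
If $s_0<u<s$, then $\sigma(u)>t$. If $s<u<s_0$, then $\sigma(u)<t$. In both cases (H1) gives $\Psi(s,t)>0$. ∎

A *price system* is a pair of continuous functions $(A,B)$ with $A(s)-B(t)\le k(s,t)$ on $\Delta$. In particular $A\le B$. Its *budget constraint* is
$$N(t):=\int_0^t\big(e^Ax-e^By\big)\ge0\qquad\text{for all }t\in[0,1].\tag{8}$$
This forbids short sales of an untaxed asset with ask price $e^{-A}$ and bid price $e^{-B}$. Replacing a friction by auxiliary prices is a familiar idea for transaction costs [6].

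**Theorem 2.1.**

(i) *The cash flow of a strategy satisfies (8) for the price system (7), and $N(t)=\int_{\theta(t)}^te^Ax$. In particular $\{N=0\}=E$.*

(ii) *Conversely, if $x,y\ge0$ are integrable and satisfy (8) for some price system, then $(x,y)$ is the cash flow of a strategy.*

*Proof.* By Proposition 2.1, $e^{B(t)}y(t)=e^{A(\theta(t))}z(t)$. So (i) follows from (6). We prove (ii) in two steps.

**First step.** Extend $x$ by zero, and set $x_\epsilon=x+\epsilon$ on $[0,\infty)$ and $y_\epsilon=y\mathbf 1_{[\epsilon,1]}$. Since $X_\epsilon^{-1}$ is Lipschitz, we can solve
$$Z_\epsilon'=z_\epsilon=\frac{y_\epsilon(t)}{\varphi(\theta_\epsilon(t),t)},\qquad\theta_\epsilon(t)=\min\{t,X_\epsilon^{-1}(Z_\epsilon(t))\},\qquad Z_\epsilon(0)=0.$$
We have $Z_\epsilon<X_\epsilon$ on $(0,\epsilon]$. At a first time $t_0>0$ of equality, (6) and (8) would give
$$\int_0^{t_0}e^Ax_\epsilon=\int_0^{t_0}e^{A\circ\theta_\epsilon}z_\epsilon\le\int_0^{t_0}e^By\le\int_0^{t_0}e^Ax,$$
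which is false. Thus $Z_\epsilon\le X_\epsilon$ and $X_\epsilon\circ\theta_\epsilon=Z_\epsilon$.

**Second step.** Since $y_\epsilon/C\le z_\epsilon\le Cy$, a subsequence converges weakly in $L^1$ to some $z$ with $y/C\le z\le Cy$ and $Z\le X$. Let $\theta$ be the delay function of $(x,z)$. For a.e. $t$ with $y(t)>0$ we have $Z(t)\notin Q$, and then $\theta_\epsilon(t)\to\theta(t)$. Therefore $z(t)=y(t)/\varphi(\theta(t),t)$ a.e. ∎

**Corollary 2.1.**

(i) *Consider any optimization problem whose criterion and constraints involve the strategy only through $(x,y)$. The cash flow of a solution remains optimal when (1)–(2) are replaced by the ordinary state constraint (8), with that solution's prices (7).*

(ii) *If $(x,y)$ is a cash flow, so is $(x-x\wedge y,\ y-x\wedge y)$.*

*Proof.* Part (i) restates the theorem. Since $A\le B$, the subtraction in (ii) does not decrease $N$. ∎

**Remark 2.1.** The sign in (H1) matters. Suppose instead that $k_{st}>0$ on a rectangle $K\times K'$ inside $\Delta$. Then the set of cash flows is not a union of sets of the form (8).

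To see this, take $x=\mathbf 1_K$ and $z=(|K|/|K'|)\mathbf 1_{K'}$. The proof of Proposition 2.1 now gives $\Psi<0$ on $(K\times K')\setminus\gamma_\theta$. Suppose $(x,y)$ lies in a budget set, with prices $(\tilde A,\tilde B)$, that consists of cash flows. Choose a small bounded $u\ne0$ supported in $K$ with $\int e^{\tilde A}u=\int e^Au=0$. Then $(x+u,y)$ is the cash flow of a strategy, with sales $\tilde z$ and delay $\tilde\theta$, and
$$\int e^By\le\int e^{A\circ\tilde\theta}\tilde z\le\int e^A(x+u)=\int e^By.$$
Equality forces $\tilde\theta=\theta$ a.e. on $K'$. Hence $\tilde z=z$ and $u=0$, a contradiction.

## 3. Necessary optimality conditions for problem (3)

For $\lambda>0$, let $I(t,\lambda)$ be the maximizer of $U(t,c)-\lambda c$ over $c\ge0$. It is continuous by (H2). The unique maximizers in (4) are
$$\xi(t,a)=\big(\omega(t)-I(t,e^{m(t)+a})\big)^+,\qquad\eta(t,b)=\big(I(t,e^{m(t)-b})-\omega(t)\big)^+,$$
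and
$$G_a=e^{m+a}\xi,\qquad H_b=e^{m-b}\eta.\tag{9}$$
Each of $\xi,\eta,G,H$ is nondecreasing in its second argument, and is positive exactly when that argument is positive.

**Theorem 3.1.** *Let $(x,z)$ be optimal, and let $A,B$ be given by (7). Then $X(1)=Z(1)$. Moreover, there is a continuous nonincreasing function $\nu$, constant on each holding period, such that*
$$x(t)=\xi(t,a(t)),\quad y(t)=\eta(t,b(t))\ \text{ a.e.},\qquad\text{where } a=\nu+A-m,\quad b=m-\nu-B.\tag{10}$$
*We have $xy=0$, $a=b=0$ on $E\cap(0,1)$, and $|\nu|\le\Lambda:=\|m\|_\infty+\|\nabla k\|_\infty$.*

*Proof.* **First step.** We solve the problem with the constraint (8). For $\mu>0$ set
$$\Phi(t,\mu)=G(t,\log\mu+A-m)+H(t,m-\log\mu-B).$$
Then $\Phi_\mu=e^A\xi-e^B\eta$, which is negative for $\log\mu<-\Lambda$ and positive for $\log\mu>\Lambda$. Minimize $\int_0^1\Phi(t,\mu(t))\,dt$ over nonincreasing functions bounded away from $0$ and $\infty$. Truncation and Helly's theorem give a minimizer $\mu=e^\nu$ with $|\nu|\le\Lambda$.

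The variations $\mu+\epsilon\mathbf 1_{[0,t]}$ and $(1\pm\epsilon)\mu$ yield
$$\int_0^t\Phi_\mu\ge0,\qquad\int_0^1\mu\,\Phi_\mu=0.$$
Define $x^*,y^*$ by the formulas in (10). The first relation and Theorem 2.1 show that $(x^*,y^*)$ is a cash flow. Since $a+b=A-B\le0$, we have $x^*y^*=0$. The consumption is nonnegative, and the gain is $\int(\Phi-\mu\Phi_\mu)=\int\Phi$.

**Second step.** Apply (4) to $x-x\wedge y$ and $y-x\wedge y$, at most one of which is nonzero. This gives
$$U(t,c)-U(t,\omega)+\mu N'+\mu(e^B-e^A)(x\wedge y)\le\Phi(t,\mu).$$
On the other hand $J\ge\int\Phi$ by optimality, and
$$\int_0^1\mu N'=\mu(1-)N(1)+\int_{(0,1)}N\,d(-\mu)\ge0.$$
So all these inequalities are equalities. It follows that $N(1)=0$, that $d\mu$ is carried by $E$, and that $x-x\wedge y=x^*$ and $y-x\wedge y=y^*$. It also follows that $x\wedge y=0$ a.e. where $A<B$. By Proposition 2.1, $A<B$ outside $E$, while $x=y=0$ a.e. on $E$. This proves (10).

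**Third step.** Let $t\in E\cap(0,1)$. Since $N\ge0=N(t)$,
$$\Phi_\mu(t,\mu(t-))\le0\le\Phi_\mu(t,\mu(t+)).$$
Here $A(t)=B(t)$, so $\Phi_\mu(t,\mu)$ has the sign of $\log\mu+A(t)-m(t)$. Thus $\nu(t-)\le m(t)-A(t)\le\nu(t+)$. As $\nu$ is nonincreasing, it is continuous at $t$, and $a(t)=b(t)=0$. At $0$ and $1$ we define $\nu$ by continuity. ∎

We shall sometimes assume:

**(H3)** $\omega$ and $m$ are Lipschitz, and $I$ is locally Lipschitz.

Along $\gamma_\theta$, the conditions of Theorem 3.1 become local.

**Corollary 3.1.** *For every optimal strategy, $x,y,c$ have continuous representatives, which are Lipschitz under (H3). Along $\gamma_\theta$, the functions $a=a(s(r))$ and $b=b(t(r))$ satisfy*
$$a+b=D(s,t),\qquad G_a(s,a)\,\dot s=H_b(t,b)\,\dot t\quad\text{a.e.}\tag{11}$$
*If $m\in C^1$ and $(t_0,t_1)$ is a holding period, then a.e. on $(2t_0,2t_1)$*
$$\dot a=D_s(s,t)\,\dot s,\qquad\dot b=D_t(s,t)\,\dot t.\tag{12}$$

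*Proof.* Continuity follows from (10). Under (H3), $a$ and $b$ have Lipschitz constant at most $\operatorname{Lip}m+\|\nabla k\|_\infty$ on each holding period. They vanish on $E\cap(0,1)$, so the same bound holds on $[0,1]$.

For $t\in E$ we have $\gamma_\theta(2t)=(t,t)$. Hence $\gamma_\theta$ maps $[2t_0,2t_1]$ into $[t_0,t_1]^2$, and $\nu(s)=\nu(t)$ along the whole path. Together with (7) and Proposition 2.1, this gives $a+b=D$ and (12).

Finally, $X(s(r))=Z(t(r))$ for all $r$, and $s=\theta(t)$ a.e. where $\dot t>0$. Differentiation gives $\varphi(s,t)x(s)\dot s=y(t)\dot t$. By (9), this is the second equation in (11). ∎

## 4. An equivalent problem in the plane

For $(s,t)\in\Delta$ and $p=(p_1,p_2)\in[0,\infty)^2$, set
$$L(s,t;p)=\min_{a+b=D(s,t)}\big[p_1G(s,a)+p_2H(t,b)\big].\tag{13}$$
By monotonicity it suffices to take $(a,b)=(\vartheta D,(1-\vartheta)D)$ with $\vartheta\in[0,1]$. Thus $L$ is continuous, and it is concave and positively homogeneous in $p$. Moreover,
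$$0\le L\le C\min(p_1,p_2),\qquad L>0\iff D>0,\ p_1>0,\ p_2>0.\tag{14}$$

By (4), the bracket in (13) is convex in the variable $e^{-b}$. Its minimizers are therefore characterized by $p_1G_a=p_2H_b$, that is,
$$p_1\,\xi(s,a)=p_2\,\eta(t,b)/\varphi(s,t).\tag{15}$$
The two sides of (15) vary in opposite directions with $a$. Their common value $j(s,t;p)$ is thus independent of the minimizer. It is continuous, and $j\le C\min(p_1,p_2)$.

The *length* of a nondecreasing Lipschitz curve is $\ell(\gamma)=\int L(\gamma;\dot\gamma)\,dr$. To a path $\gamma$ we associate the strategy $\Sigma(\gamma)$ given by
$$X(s(r))=Z(t(r))=\int_0^rj(\gamma;\dot\gamma).\tag{16}$$
The bound on $j$ shows that $X$ and $Z$ are well defined and Lipschitz. Also $Z\le X$, because $s(r)\le t(r)$.

**Theorem 4.1.** *Under (H1)–(H2), longest paths exist and $\max J=\max\ell$. A strategy is optimal if and only if it equals $\Sigma(\gamma)$ for a longest path $\gamma$. For an optimal strategy one can take $\gamma=\gamma_\theta$.*

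*Proof.* When $x\le\omega$, set
$$\tilde J=\int_0^1\big[U(s,\omega-x)-U(s,\omega)\big]ds+\int_0^1\big[U(t,\omega+y)-U(t,\omega)\big]dt.$$
Strict concavity gives $J\ge\tilde J$. If $xy=0$ a.e., equality holds, and the converse is true when $\tilde J$ is finite. Unlike $J$, the functional $\tilde J$ does not couple purchases and sales made at the same date. It can therefore be written as a local integral along a path.

**First step.** Consider $\Sigma(\gamma)$, and let $(a,b)$ be a minimizer in (13) at $(\gamma;\dot\gamma)$. By (16), $x(s)=\xi(s,a)$ a.e. where $\dot s>0$. In particular $x\le\omega$ and $c\ge0$.

We have $\theta(t(r))=s(r)$ whenever the value of (16) is outside $Q$, and $j=0$ a.e. elsewhere. By (15), it follows that $y(t)=\eta(t,b)$ a.e. where $\dot t>0$. Using (4) and (9),
$$J\ge\tilde J=\int_0^2\big[(G-G_a)\dot s+(H+H_b)\dot t\,\big]dr=\ell(\gamma).\tag{17}$$

**Second step.** Take a strategy with $c\ge0$ and $xy=0$. Along $\gamma_\theta$ we have $X(s)=Z(t)$, except possibly on a final segment where $t=1$. Hence $y(t)\dot t\le\varphi(s,t)x(s)\dot s$ a.e. Write both integrals of $\tilde J$ in the variable $r$. For any $a+b=D$, (4) bounds the integrand by
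$$G(s,a)\dot s+H(t,b)\dot t-e^{m(t)-b}\big(\varphi\,x(s)\dot s-y(t)\dot t\,\big)\le G(s,a)\dot s+H(t,b)\dot t.$$
Thus $J=\tilde J\le\ell(\gamma_\theta)$. By Corollary 2.1(ii), every attainable consumption comes from a strategy with $xy=0$. So $\sup J=\sup\ell$.

**Third step.** The set of paths is compact for uniform convergence. The length is the infimum, over measurable $\vartheta:[0,2]\to[0,1]$, of
$$\int_0^2\big[G(s,\vartheta D)\dot s+H(t,(1-\vartheta)D)\dot t\,\big]dr.$$
Each of these functionals is continuous, since uniform convergence of paths implies weak-$*$ convergence of their derivatives. Hence $\ell$ is upper semicontinuous and attains its maximum.

If $\gamma$ is longest, equality holds in (17). So $\Sigma(\gamma)$ maximizes $J$ and satisfies $xy=0$, and in particular it has no trades on $E$. Conversely, an optimal strategy satisfies $xy=0$ by Theorem 3.1, so $\gamma_\theta$ is longest by the second step. By (10) and (11), the strategy equals $\Sigma(\gamma_\theta)$. ∎

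**Remark 4.1.** Existence is due to [8]. To our knowledge, the possibility of dispensing with simultaneous purchases and sales also goes back to [7, 8]. We have recovered both facts and claim neither as new.

Let $V(P)$ be the greatest length of a nondecreasing curve in $\Delta$ from $(0,0)$ to $P$. With $\mathcal S=\{p\ge0:p_1+p_2=1\}$, set
$$\mathcal H(P,\zeta)=\max_{p\in\mathcal S}\big[L(P;p)-p\cdot\zeta\big].$$

**Theorem 4.2.**

(i) *The function $V$ is Lipschitz and solves $\mathcal H(P,\nabla V)=0$ a.e. in $\Delta$. It is the smallest Lipschitz function $W$ with $W(0,0)=0$ and $\mathcal H(P,\nabla W)\le0$ a.e.*

(ii) *A strategy is optimal if and only if it equals $\Sigma(\gamma)$ for a path satisfying $\frac d{dr}V(\gamma)=L(\gamma;\dot\gamma)$ a.e.*

(iii) *Assume (H3). Put $h=1/n$, and $L=0$ for $s>t$. Define $V_{i,0}=V_{0,l}=0$ and, for $1\le i,l\le n$,*
$$V_{i,l}=\max_{p\in\mathcal S}\big[p_1V_{i-1,l}+p_2V_{i,l-1}+hL(ih,lh;p)\big].$$
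*Then $|V_{n,n}-\max J|\le Cn^{-1/2}$.*

Part (iii) approximates the global value of (3) by $n^2$ scalar concave maximizations. Variational problems and equations of a similar type occur for longest chains of random points [2, 3]. The proof of (iii) uses the Markov chain method of [10].

*Proof.* (i) Let $P\le P'$ componentwise. Clearly $V(P)\le V(P')$. By (14), the part of a longest curve to $P'$ outside the rectangle $[0,P]$ has length at most $C|P'-P|$. Hence $V(P')\le V(P)+C|P'-P|$. Comparing two arbitrary points with their componentwise maximum shows that $V$ is Lipschitz.

Let $P$ be an interior point of differentiability. Prolonging a longest curve by a short segment gives $\mathcal H(P,\nabla V)\le0$. Let $p_h\in\mathcal S$ be the mean velocity of that curve over its last parameter interval of length $h$. Jensen's inequality gives
$$V(P)-V(P-hp_h)\le hL(P;p_h)+o(h),$$
and so $\mathcal H(P,\nabla V)\ge0$.

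Now let $W$ be as in the statement, and let $\gamma$ be a nondecreasing curve from the origin. By Fubini's theorem, for a.e. $P\in\Delta$ the inequality for $W$ holds at almost every point of the curve $(1-\epsilon)\gamma+\epsilon P$. The increment of $W$ along that curve is then at least its length. Letting $\epsilon\to0$ gives $W\ge V$.

(ii) The function $V(\gamma(r))-\int_0^rL(\gamma;\dot\gamma)$ is Lipschitz and nondecreasing. It is constant exactly when $\gamma$ is longest. Now apply Theorem 4.1.

(iii) Since $L$ vanishes on the diagonal, its extension is Lipschitz in $(s,t)$, uniformly for $p\in\mathcal S$. Extend it to the plane by projection onto the square. A nondecreasing curve in the square has length at most $V(1,1)$, as one sees by replacing $t$ with $\max(s,t)$.

The number $V_{n,n}$ is the value of a controlled random walk $R_i$ started at $(1,1)$. With control $p^i\in\mathcal S$, the walk earns $hL(R_i;p^i)$. It then moves by $(-h,0)$ or $(0,-h)$, with probabilities $p^i_1$ and $p^i_2$. It stops on the axes, after at most $2n$ steps. Set $\bar R_i=(1,1)-h\sum_{u<i}p^u$. Then $R-\bar R$ is a martingale, and Doob's inequality shows that $\mathcal M=\max_i|R_i-\bar R_i|$ has expectation at most $C\sqrt h$.

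For any control, the reward differs from the length of the polygon $\bar R$, run backwards, by at most $C(\mathcal M+h)$. By (14), the part of this polygon outside the square has length at most $C\mathcal M$. Hence $V_{n,n}\le V(1,1)+C\sqrt h$.

Conversely, take a longest path $\gamma$ and choose the controls so that $\bar R_i=\gamma(2-ih)$. By Jensen's inequality, the reward is at least the length of the part of $\gamma$ covered, minus $C(\mathcal M+h)$. When the walk stops, one coordinate of $\bar R$ is at most $\mathcal M$. The remaining length is then at most $C\mathcal M$, and the lower bound follows. ∎

**Remark 4.2.** The conditions of Theorem 3.1 alone are not sufficient. Take $U=e^{-\rho t}\log c$, $\omega=1$ and $\varphi=(1-\tau)e^{t-s}+\tau$, with $1-\tau\le\rho<k(0,1)$. This range is nonempty by strict concavity of the logarithm. The strategy $x=z=0$ satisfies (10) with $\nu=(1-\tau-\rho)t$. But $D(0,1)>0$, so some path has positive length.

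## 5. Application to the regularity of optimal strategies

In this section we assume:

**(H4)** $\omega\in C^2$, $U\in C^3$, $U_{cc}<0$ and $U_c(t,0+)=+\infty$.

We call the data *analytic* if $k$, $\omega$ and $U$ extend analytically to neighbourhoods of $\Delta$, $[0,1]$ and $[0,1]\times(0,\infty)$, respectively.

**Theorem 5.1.** *Assume (H1), (H2) and (H4), and consider any optimal strategy.*

(i) *It has finitely many holding periods.*

(ii) *If the data are analytic, $[0,1]$ splits into finitely many intervals such that, inside each, the agent only buys, only sells, or does not trade, and $x,y,\theta$ are analytic. The functions $x,y,c$ are continuous and piecewise $C^1$.*

We work along $\gamma=\gamma_\theta$, with $a,b$ as in Corollary 3.1. Under (H4), $D\in C^2$ and $D_{st}<0$. Also
$$G_a=a^+g_1(s,a),\qquad H_b=b^+g_2(t,b),$$
where $g_1,g_2$ are positive and $C^1$, and analytic if the data are. On bounded sets we therefore have $G\asymp(a^+)^2$ and $|G_s|\le CG$, and likewise for $H$. Here $\asymp$ means that the two sides are bounded by constant multiples of each other.

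Set $\Pi=(G(s,a),H(t,b))$ and $w=G_a\dot s=H_b\dot t\ge0$. Then
$$\dot\Pi=w\,\nabla D(\gamma)+(G_s\dot s,\ H_t\dot t\,)\qquad\text{a.e. on }[0,2].\tag{18}$$
This follows from (12) on holding periods, and both sides vanish a.e. where $r/2\in E$.

The reversal $(s,t,r)\mapsto(1-t,1-s,2-r)$, with $(G,a)$ and $(H,b)$ exchanged, preserves these relations and the maximality of $\gamma$. It is thus enough to study $\gamma$ to the right of a parameter $r_0<2$. **We translate coordinates so that $r_0=0$ and $P=\gamma(r_0)$ is the origin.** Let $M$ be the Hessian of $D$ at $P$.

The main difficulty is at points where $a=b=0$, because (11) does not determine the direction of $\gamma$ there.

**Lemma 5.1.** *Suppose $a(0)=b(0)=0$. Suppose also that either $\nabla D(P)$ has a negative component, or $\nabla D(P)=0$ and $M$ is not positive definite. Then $a,b\le0$ for small $r>0$.*

*Proof.* For a vector $v$ with positive components and $v_1+v_2=1$, put $\mathcal E=v\cdot\Pi$. By (18),
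$$\dot{\mathcal E}\le w\,v\cdot\nabla D(\gamma)+C\mathcal E,\qquad w\le C\sqrt{\mathcal E},\qquad\mathcal E(0)=0.\tag{19}$$
If $v\cdot\nabla D(\gamma)\le0$ for small $r$, Gronwall's lemma gives $\mathcal E=0$. Such a $v$ exists when $\nabla D(P)$ has a negative component.

Let now $\nabla D(P)=0$. Since $M_{12}<0$, the least eigenvalue $\lambda\le0$ of $M$ has an eigenvector $v$ of the above kind. Then $v\cdot\nabla D(\gamma)=\lambda\,v\cdot\gamma+o(r)$, which settles the case $\lambda<0$.

We show that $\lambda=0$ is impossible. In that case (19) gives $\mathcal E=o(r^4)$, so $\gamma|_{[0,r]}$ has length $o(r^5)$. It also gives $D(\gamma)\le a^++b^+=o(r^2)$. Since $M$ is semidefinite with kernel $\mathbb Rv$, we obtain $\gamma(r)=rv+o(r)$. Consider the polygon with vertices
$$0,\qquad(0,\ v_2r/4),\qquad(v_1r/2,\ 3v_2r/4),\qquad\gamma(r).$$
For small $r$ it is nondecreasing and stays in $\Delta$. (If $P$ is on the diagonal, then $v_1=v_2$, because $D$ vanishes there.) Its middle side is parallel to $v$, and on that side $D=\frac12M_{22}(v_2r/4)^2+o(r^2)$ with $M_{22}>0$. Its length is therefore at least $r^5/C$. This contradicts the maximality of $\gamma$. ∎

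*Proof of Theorem 5.1.* (i) Suppose holding periods accumulate at $t^*$, say from the right. Then $t^*\in E$, and $a=b=0$ at $P=(t^*,t^*)$ by continuity. Since $D$ vanishes on the diagonal,
$$D_s(P)+D_t(P)=0,\qquad(1,1)\cdot M(1,1)=0.\tag{20}$$
So Lemma 5.1 applies. It shows that $x=0$ on a whole holding period, which is impossible.

(ii) We claim that each of the sets $\{a>0\}$ and $\{b>0\}$ either contains or misses some interval $(0,\epsilon)$. This is clear if $a(0)b(0)\ne0$, and it holds in the situation of Lemma 5.1. Up to exchanging the roles of $s$ and $t$, four cases remain. In all four, $P$ is off the diagonal, by (11) or (20). Hence (12) holds near $r=0$.

**First case: $a(0)=0>b(0)$.** Then $w=0$ nearby. By (18) and Gronwall's lemma, $G(s,a)=0$, so $a\le0$.

**Second case: $a(0)=0<b(0)$.** We can use $s$ as the parameter, with $da/ds=D_s$ and $dt/ds=G_a/H_b\le Ca^+$. Since $D_{st}<0$,
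$$a\le a_0(s):=D(s,0)-D(0,0).$$
If $a_0\le0$ near $0+$, we are done. Otherwise analyticity gives $a_0\sim\delta s^n$ with $\delta>0$. Then $t\le Cs^{n+1}$, and so $a\ge a_0-Cs^{n+2}>0$.

**Third case: $a(0)=b(0)=0$, $D_s(P)>0$ and $D_t(P)\ge0$.** Here $a\asymp s$. If $s$ vanishes near $0+$, then $a=0$ and $b=D(0,t)$ is analytic, so the claim holds. Otherwise $a>0$ for small $r>0$. We then use $t$ as the parameter:
$$s'=H_b/G_a,\qquad b'=D_t(s,t).$$
If $D_t(P)>0$, then $b>0$. So let $D_t(P)=0$, and write $D_t=K(s,t)\,(f(t)-s)$, with $K>0$, $f$ analytic and $f(0)=0$. If $f\le0$ near $0+$, then $b\le0$. Otherwise $f\sim\delta t^n$ with $\delta>0$.

If $n=1$, then $b\le Ct^2$ and $ss'\le Cb^+$. So $s=O(t^{3/2})$ and $b'>0$.

For $n\ge2$ we use an auxiliary function in the manner of Sonin [14, Section 7.31]. Set
$$T=\int_s^{f(t)}D_t(u,t)\,du\asymp(f-s)^2,\qquad\Theta=T+\frac{H(t,b)}{G_a(s,a)},\qquad\mathcal F=\frac\Theta{f'}-b.$$
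The function $D_{tt}+f'D_{st}$ vanishes at $(f(t),t)$. Hence $T'=b'(f'-s')+O(T)$. Moreover $G_a=ag_1$ is nondecreasing along the path, since its derivative is $(g_1D_s+O(a))s'$. It follows that $\Theta'\le f'b'+C\Theta$, and therefore
$$\mathcal F'\le\Big(C-\frac{f''}{f'}\Big)\frac\Theta{f'}.$$
As $f''/f'\sim(n-1)/t$, the function $\mathcal F$ is nonincreasing near $0+$, and strictly decreasing where $b>0$.

Suppose that both $\{b>0\}$ and $\{b\le0\}$ accumulate at $0+$. Then $b$ has local minima $t_i\downarrow0$ with $b(t_i)\le0$. At these points $s=f$ and $\Theta=0$, so $\mathcal F(t_i)=-b(t_i)$ is nonnegative and tends to $0$. Monotonicity forces $\mathcal F=0$ near $0+$. This contradicts the strict decrease where $b>0$.

**Fourth case: $a(0)=b(0)=0$, $\nabla D(P)=0$ and $M$ is positive definite.** We prove that $a,b>0$ for small $r>0$. The monotone quantity below is analogous to the one used for collisions in [11].

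By (12), $|a|\le Crs$ and $|b|\le Crt$, while $a+b=D\asymp r^2$. So one of $a,b$ is at least $r^2/C$, and the corresponding coordinate is at least $r/C$. Consequently
$$Y:=\Pi\cdot\gamma\asymp r^5,\qquad\varrho:=(\Pi\cdot M^{-1}\Pi)^{1/2}\asymp r^4,\qquad w=O(r^2).$$
Equation (18) gives $\dot\Pi=wM\gamma+O(r^4)$. From $G=\frac a2G_a+O(|a|^3)$ and the same relation for $H$, we get $\Pi\cdot\dot\gamma=\frac w4\,\gamma\cdot M\gamma+O(r^5)$. Thus
$$\dot Y=\tfrac54\,w\,\gamma\cdot M\gamma+O(r^5),\qquad\varrho\dot\varrho=wY+O(r^8),$$
and
$$\frac d{dr}\log\frac Y{\varrho^{5/4}}=\frac{5w\,\Xi}{4Y}+O(1),\qquad\text{where }\ \Xi=\gamma\cdot M\gamma-\frac{Y^2}{\varrho^2}.$$
By the Cauchy–Schwarz inequality $\Xi\ge0$, with equality only if $M\gamma$ is parallel to $\Pi$. The logarithm is bounded, so $w\Xi/Y$ is integrable near $0$.

Suppose $a(r_i)\le0$ with $r_i\downarrow0$. On $[0,1]$ consider the functions
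$$\gamma(r_i\,\cdot)/r_i,\qquad a(r_i\,\cdot)/r_i^2,\qquad b(r_i\,\cdot)/r_i^2.$$
They are equi-Lipschitz, so a subsequence converges uniformly. The derivatives converge on $(0,1]$, because $\dot\gamma=(H_b,G_a)/(G_a+H_b)$. The limit solves (11)–(12) with
$$D=\tfrac12\gamma\cdot M\gamma,\qquad G=\tfrac12g_1(0,0)(a^+)^2,\qquad H=\tfrac12g_2(0,0)(b^+)^2.$$
The integral $\int_0^{r_i}w\Xi/Y$ is invariant under the rescaling and tends to $0$. By Fatou's lemma, the limit satisfies $w\Xi=0$. Hence $\dot\Pi=wM\gamma$ is parallel to $\Pi$, and $\Pi$ has a constant direction on $(0,1]$.

Its first component vanishes at $1$, so $a\le0<b$ on $(0,1]$. Then (11) gives $t=0$, and (12) gives $a=M_{11}s^2/2>0$, a contradiction. The argument for $b$ is the same, and the claim is proved.

**Conclusion.** By the claim, its reversed form and compactness, $[0,2]$ splits into finitely many intervals inside which $\mathbf 1_{a>0}$ and $\mathbf 1_{b>0}$ are constant. Where $a,b>0$, the system (11)–(12) is an analytic differential equation with $\dot s,\dot t>0$. Where $a>0\ge b$, the coordinate $s$ is constant, and where $b>0\ge a$, the coordinate $t$ is constant.

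Hence $\{x>0\}$ and $\{y>0\}$ are finite unions of intervals. Off a finite set, $x$ is analytic on the first, and $y,\theta$ are analytic on the second. On an interval where $y=0$, the function $\theta$ is constant within a holding period, and $\theta(t)=t$ on $E$.

Finally, in a holding period $a'(s)=D_s(s,\sigma(s))$ and $b'(t)=D_t(\theta(t),t)$ a.e. These functions have one-sided limits, since $\sigma$ and $\theta$ are monotone. By (10), $x,y,c$ are piecewise $C^1$. ∎

## 6. Application to proportional taxes: jumps and nonuniqueness

Fix $0<\tau<1$, and take
$$U(t,c)=\log c,\qquad\varphi(s,t)=(1-\tau)e^{\varepsilon(t-s)}+\tau.\tag{21}$$

**Lemma 6.1.** *Let $\Omega$ be a compact set in $C^1[0,1]$ of positive incomes with $\int_0^1\omega=1$ and $\int_0^t\omega>t$ for $0<t<1$. As $\varepsilon\downarrow0$, optimal strategies satisfy $x\to(\omega-1)^+$ and $z\to(1-\omega)^+$. The convergence is uniform in $t$, in $\omega\in\Omega$ and in the choice of optimal strategy.*

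*Proof.* Take any sequence of optimal strategies with $\varepsilon\to0$. By (10),
$$x=(\omega-e^{-\nu-A})^+,\qquad y=(e^{-\nu-B}-\omega)^+,$$
and $A,B\to0$. By Section 3, the functions $\nu$ are bounded and equi-Lipschitz. Along a subsequence the incomes converge in $\Omega$, and $e^{-\nu}$ converges uniformly to a nondecreasing function $\bar c$.

The functions $N$ then converge to $\int_0^t(\omega-\bar c)$, which vanishes at $1$. So $\bar c$ has mean $1$ and $\int_0^t\bar c\le t$. The limit of $N$ is therefore positive on $(0,1)$, and each compact subinterval eventually lies in a single holding period. Hence $\bar c$ is constant, and $\bar c=1$. ∎

**Theorem 6.1.** *For the data (21) and every sufficiently small $\varepsilon>0$, the following hold.*

(i) *There is a positive polynomial income for which no optimal strategy admits a continuous function $\vartheta$ with $X\circ\vartheta=Z$.*

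(ii) *There is a positive polynomial income with two distinct optimal consumptions.*

By (i), the formulation of [12] with $\theta'$ as a control can exclude every solution of (3), however the delay is chosen at times without sales.

*Proof.* Let $K_i=(\frac{i-1}6,\frac i6)$ for $1\le i\le6$, and let $R(t)=\prod_{i=1}^5(\frac i6-t)$. As $\pi$ ranges over the polynomials positive on $[0,1]$, the vectors $(\int_{K_i}|R|\pi)_i$ form a convex cone that is dense in the positive orthant. This cone therefore contains the open orthant. Choose $\pi_0$ and $\pi_1$ giving the vectors
$$(3,1,3,1,1,5)\qquad\text{and}\qquad(3,2,3,2,1,3).$$
For $0\le\lambda\le1$ set $\omega_\lambda=1+\delta R\,((1-\lambda)\pi_0+\lambda\pi_1)$, with $\delta>0$ so small that all $\omega_\lambda$ are positive. This family satisfies the assumptions of Lemma 6.1. In the limit the agent buys on $K_1,K_3,K_5$ and sells on $K_2,K_4,K_6$.

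(i) Take $\lambda=0$ and $\varepsilon$ small. Since $xy=0$, the function $X$ is constant on a fixed closed interval $K$ around $1/4$, with a value $q$ close to $3\delta$. On $K_6$ the function $Z$ rises from about $2\delta$ to about $7\delta$. So $Z$ crosses $q$ at a time near which $z>0$. If $X\circ\vartheta=Z$, then $\vartheta<\min K$ before that time and $\vartheta>\max K$ after it.

(ii) **First step.** We show that, for small $\varepsilon$ and all $\lambda$, every optimal strategy satisfies
$$X(1/4)\ne Z(3/4).\tag{22}$$
Suppose both sides equal $q$. Write $X^{-1}(q)=[s_1,s_2]$ and $Z^{-1}(q)=[t_1,t_2]$. By Lemma 6.1,
$$\tfrac1{10}<s_1<s_2<\tfrac25,\qquad\tfrac35<t_1<t_2<\tfrac9{10},$$
and $[\frac1{10},\frac9{10}]$ lies in one holding period. From $(s_1,t_1)$ to $(s_2,t_2)$, the path $\gamma_\theta$ follows two sides of a rectangle, through the corner $(s_2,t_1)$. This piece has length zero.

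The point $s_1$ is a limit of points where $x>0$, so $a(s_1)\ge0$. Similarly $b(t_2)\ge0$. By (10) and Proposition 2.1,
$$D(s_1,t_2)=a(s_1)+b(t_2)+\Psi(s_1,t_2)>0.$$
A polygon through an interior point of the rectangle near $(s_1,t_2)$ then has positive length. This contradicts Theorem 4.1 and proves (22).

**Second step.** Let $\gamma=(s,t)$ be a longest path, and recall that $s(1)+t(1)=1$. By (16) and (22), the strategy $\Sigma(\gamma)$ satisfies $X(1/4)>Z(3/4)$ if $s(1)\le1/4$, and the opposite strict inequality if $s(1)\ge1/4$.

Let $\Lambda_-$ be the set of $\lambda$ for which some longest path has $s(1)\le1/4$. Define $\Lambda_+$ in the same way with $s(1)\ge1/4$. Both sets are closed, since $\ell$ is upper semicontinuous and depends continuously on $\lambda$, uniformly in $\gamma$. They cover $[0,1]$.

As $\varepsilon\to0$, the difference $X(1/4)-Z(3/4)$ tends to $\delta$ for $\lambda=0$ and to $-\delta$ for $\lambda=1$. So both sets are nonempty, and they meet. At a common point there are two distinct optimal strategies $(x,z)$ and $(\tilde x,\tilde z)$.

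**Third step.** Suppose they have the same consumption. Since $xy=0$ for both, they have the same cash flow. Let $A,B$ be the prices of the first strategy. Both portfolios are empty at time $1$, so
$$\int_0^1e^{A(\tilde\theta(t))}\tilde z\,dt=\int_0^1e^Ax=\int_0^1e^By=\int_0^1e^{B(t)+k(\tilde\theta(t),t)}\tilde z\,dt.$$
By Proposition 2.1, $\tilde\theta=\theta$ a.e. where $y>0$. Hence $\tilde z=z$, a contradiction. ∎
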